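\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Mesoscopic and maximal fluctuations of the eigenvalue counting function for 1d Schr\"odinger operators with random decaying potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalue counting function of the Kotani--Ushiroya operator on $[0,n]$, whose random potential decays like $t^{-\alpha}$, for $0<\alpha\le\frac12$ and on compact intervals of positive energies. We prove a central limit theorem, with explicit variance, for every energy window much longer than $1/n$. Assuming that the envelope of the potential is $t^{-\alpha}$ up to a polynomially small relative error, we also determine the maximum over energies of the counting function, centered by a deterministic term and the WKB phase and normalized energy by energy. For $\alpha=\frac12$ it equals $\sqrt2(\log n-\frac34\log\log n)$ up to a tight error. For $\alpha<\frac12$ it has a Gumbel limit law with explicit constants.
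\end{abstract}

\section{Introduction}

For a 1d Schr\"odinger operator with random decaying potential, the decay exponent governs both the spectral type and the eigenvalue statistics. We work with the model of Kotani and Ushiroya \cite{KU},
\[
H=-\frac{d^2}{dt^2}+V(t),\qquad V(t)=a(t)F(X_t).
\]
Here $X$ is a Brownian motion on a flat torus, with generator $L=\frac12\nabla\cdot\nabla$. The function $F\not\equiv0$ is real and smooth, and $\langle F\rangle=0$, where $\langle\cdot\rangle$ is the average over the torus. The envelope $a\in C^1[0,\infty)$ is positive and non-increasing, with $a(t)=t^{-\alpha}(1+o(1))$ as $t\to\infty$. Let $H_n$ be the Dirichlet restriction of $H$ to $[0,n]$, and put
\[
N_n(\kappa):=\sharp\{\text{eigenvalues of $H_n$ in }(-\infty,\kappa^2]\},\qquad\kappa>0 .
\]

On the scale $1/n$, the eigenvalues converge to the clock process for $\alpha>\frac12$, to the Sine$_\beta$ process for $\alpha=\frac12$, and to the Poisson process for $\alpha<\frac12$ \cite{KN1,N1,KN2}. On the scale $1$, Nakano \cite{N2}, following Killip's work on $\beta$-ensembles \cite{Ki}, found the fluctuations of $N_n(\kappa')-N_n(\kappa)$ at fixed energies. They stay bounded for $\alpha>\frac12$. They are Gaussian of size $\sqrt{\log n}$ for $\alpha=\frac12$, and of size $n^{1/2-\alpha}$ for $\alpha<\frac12$. Polynomial and analytic linear statistics of the discrete model were treated later in \cite{BGW,MMMN}.

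The limiting covariance in \cite{N2} contains a Kronecker delta $\delta_{\kappa,\kappa'}$. That result therefore describes neither energies that approach each other nor the largest error over an interval of energies. We address both questions. Throughout,
\[
0<\alpha\le\tfrac12,\qquad I\subset(0,\infty)\text{ is a compact interval of positive length}.
\]
Set $g_\kappa=(L+2i\kappa)^{-1}F$, $g=L^{-1}F$, and
\[
\sigma(\kappa)^2=\frac{\langle|\nabla g_\kappa|^2\rangle}{8\kappa^2}>0,\qquad
\sigma_0^2=\langle|\nabla g|^2\rangle,\qquad
\tau(\kappa)=\int_1^\kappa\frac{dk}{\sigma(k)^2},\qquad
A_t=\int_0^ta(s)^2ds .
\]
The deterministic centering is
\[
m_t(\kappa)=\kappa t+\sum_{j=2}^Dc_j(\kappa)\int_0^ta(s)^jds,\qquad D=\lfloor1/\alpha\rfloor ,
\]
with smooth coefficients $c_j$ defined in (\ref{recursion}). For instance, $c_2(\kappa)=\Im\langle Fg_\kappa\rangle/4\kappa^2$. We consider
\[
\Delta_t(\kappa):=\pi N_t(\kappa)-m_t(\kappa),\qquad
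Y_t(\kappa):=\frac1{\sigma(\kappa)}\Big(\Delta_t(\kappa)+\frac1{2\kappa}\int_0^tV(s)ds\Big).
\]
In $Y_t$ we have removed the WKB phase, whose randomness is shared by all energies.

\medskip\noindent
(1) {\bf Gaussian fluctuation on all scales ($\alpha\le\frac12$).}
The Kronecker delta is replaced by the kernel
\begin{equation}\label{rho}
R_t(\kappa,\kappa'):=\int_0^ta(s)^2\rho\Big(\frac{\tau(\kappa')-\tau(\kappa)}{a(s)^2}\Big)ds,
\qquad
\rho(x):=\int_0^\infty e^{-|x|v}\frac{2v\,dv}{(1+v^2)^2}.
\end{equation}

\begin{theorem}\label{clt}
Let $0<\alpha\le\frac12$.

{\rm(i)} Let $t_1,\dots,t_d>0$ and $\kappa_n^1,\dots,\kappa_n^d\in I$, and suppose that $R_{n(t_i\wedge t_j)}(\kappa_n^i,\kappa_n^j)/A_n\to\Sigma_{ij}$ for all $i,j$. Then the vectors
\[
A_n^{-1/2}\big(Y_{nt_i}(\kappa^i_n)\big)_{i\le d},\qquad A_n^{-1/2}\Big(\int_0^{nt_i}V(s)ds\Big)_{i\le d}
\]
converge jointly in law to independent centered Gaussian vectors, with covariances $\Sigma_{ij}$ and $\sigma_0^2(t_i\wedge t_j)^{1-2\alpha}$ respectively.

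{\rm(ii)} Let $\kappa=\kappa_n$ and $\kappa'=\kappa_n'$ be any sequences in $I$ with $n(\kappa'-\kappa)\to\infty$. Then
\[
\frac{\Delta_n(\kappa')-\Delta_n(\kappa)}{\sqrt{v_n}}\stackrel d\to\mathcal N(0,1),
\]
where
\[
v_n=2\sigma(\kappa)\sigma(\kappa')\big(A_n-R_n(\kappa,\kappa')\big)
+\Big\{\big(\sigma(\kappa')-\sigma(\kappa)\big)^2+\sigma_0^2\Big(\frac1{2\kappa'}-\frac1{2\kappa}\Big)^2\Big\}A_n .
\]
\end{theorem}

\begin{remark}
For fixed $\kappa\ne\kappa'$ we have $R_n=o(A_n)$, and (i) gives back the Gaussian limits of \cite{N2}. Suppose instead that $\delta=\kappa'-\kappa\to0$ and $n\delta\to\infty$.

If $\alpha=\frac12$, then $v_n\sim2\sigma(\kappa)^2\log(n\delta)$. If $\alpha<\frac12$, a new scale $n^{-2\alpha}$ appears. For $\delta\ll n^{-2\alpha}$ we get the Poisson value $v_n/\pi^2\sim n\delta/\pi$. For $\delta\gg n^{-2\alpha}$ we get $v_n\sim2\sigma(\kappa)^2A_n$, which no longer depends on $\delta$. In between, for $\delta\sim x\sigma(\kappa)^2n^{-2\alpha}$, the ratio $R_n/A_n$ tends to
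\begin{equation}\label{rhoalpha}
\rho_\alpha(x):=(1-2\alpha)\int_0^1s^{-2\alpha}\rho(xs^{2\alpha})ds .
\end{equation}
\end{remark}

For the maximum we need a rate in the asymptotics of $a$.

\medskip\noindent
{\bf Assumption A.} For some $\varepsilon_0>0$, $a(t)=t^{-\alpha}(1+O(t^{-\varepsilon_0}))$ as $t\to\infty$.

\medskip\noindent
(2) {\bf Maximum for critical decay ($\alpha=\frac12$).}

\begin{theorem}\label{critical}
Let $\alpha=\frac12$ and let Assumption A hold. For either sign, the random variables
\[
\sup_{\kappa\in I}\big(\pm Y_n(\kappa)\big)-\sqrt2\Big(\log n-\frac34\log\log n\Big),\qquad n\ge3,
\]
form a tight family.
\end{theorem}

\noindent
(3) {\bf Maximum for subcritical decay ($\alpha<\frac12$).}

\begin{theorem}\label{subcritical}
Let $0<\alpha<\frac12$ and let Assumption A hold. Put
\[
T_n=\frac{\sqrt\pi}2(1-2\alpha)\,n^{2\alpha}\int_I\frac{d\kappa}{\sigma(\kappa)^2}.
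\]
For either sign and every $x\in\mathbf R$,
\[
\lim_{n\to\infty}\P\bigg(\sqrt{\frac{2\log T_n}{A_n}}\,\sup_{\kappa\in I}\big(\pm Y_n(\kappa)\big)-2\log T_n-\frac12\log\log T_n\le x\bigg)=e^{-e^{-x}}.
\]
\end{theorem}

Together these give the size of the worst error over all windows, with deterministic centering.

\begin{corollary}\label{uniform}
Let $0<\alpha\le\frac12$ and let Assumption A hold. Then
\[
\frac{\sup_{\kappa,\kappa'\in I}|\Delta_n(\kappa')-\Delta_n(\kappa)|}{\sqrt{A_n\log n}}\to4\sqrt\alpha\,\max_{\kappa\in I}\sigma(\kappa)\qquad\text{in probability}.
\]
\end{corollary}

\begin{remark}
Theorem \ref{critical} has the form predicted for random unitary matrices by Fyodorov, Hiary and Keating \cite{FHK}. For the circular $\beta$-ensemble, tightness is due to Chhaibi, Madaule and Najnudel \cite{CMN}, and convergence in law to Paquette and Zeitouni \cite{PZ}. Those works use the independence and rotation invariance of the Verblunsky coefficients, which have no exact counterpart for $H$. Holcomb and Paquette \cite{HP} obtained the leading order for the Sine$_\beta$ counting function. Augeri and Zeitouni \cite{AZ} treat the characteristic polynomial of random Jacobi matrices, to a precision short of tightness. We do not prove convergence in law for $\alpha=\frac12$.
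\end{remark}

Our starting point is the martingale expansion of the Pr\"ufer angle from \cite{KU,N2}. The difference of the angles at two close energies behaves like a diffusion of the type found in \cite{KS,VV,KN1}; two-energy phase equations also appear in the physics literature \cite{GDP}. We solve the Poisson equation of this diffusion with bounds uniform in the energy difference, and this produces $\rho$. Theorem \ref{critical} follows the barrier and second moment scheme for branching Brownian motion \cite{Br,Ro}. Instead of coupling with Gaussian walks, we show that suitable solutions of the heat equation remain approximate martingales. Theorem \ref{subcritical} is reduced to Pickands' theorem by Lindeberg's method for a smoothed maximum, as in \cite{Ch,CCK}.

Section 2 contains the estimates on Pr\"ufer angles. Theorems \ref{clt}, \ref{critical} and \ref{subcritical} are proved in Sections 3, 4 and 5, and Corollary \ref{uniform} at the end of Section 5.

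\section{Preliminaries}

Let $B$ be the standard Brownian motion driving $X$, and $(\mathcal F_t)$ the filtration. Square brackets denote quadratic covariations, and a dot denotes $d/dt$. Unless we say otherwise, the constants $C,c>0$ and those implied by $O(\cdot)$ and $\asymp$ are deterministic and depend only on $a,F,I$. Integrands written as $O(\cdot)$ are adapted. Note that $a^{D+1}+|\dot a|$ is integrable on $[0,\infty)$.

\subsection{Pr\"ufer coordinate}

Write a nontrivial solution of $Hu=\kappa^2u$, $u(0)=0$, as $(u,\dot u/\kappa)=r_t(\sin\theta_t,\cos\theta_t)$ with $\theta_0=0$. The equation and Sturm's theorem give
\begin{equation}\label{prufer}
\dot\theta_t=\kappa+a(t)f_1(\theta_t,X_t),\qquad f_1(\theta,x)=\frac{F(x)(\cos2\theta-1)}{2\kappa},\qquad N_t(\kappa)=\lfloor\theta_t(\kappa)/\pi\rfloor .
\end{equation}
Let $\mathcal T$ be the algebra of real finite sums $\sum_ke^{2ik\theta}b_k(x;\kappa)$ with $b_k$ smooth in $(x,\kappa)$. On the $k$-th term, $L+\kappa\partial_\theta$ acts as $L+2ik\kappa$. This is invertible for $k\neq0$, and invertible on functions of mean zero for $k=0$. Hence we can define $c_j(\kappa)$ and $u_j,f_{j+1}\in\mathcal T$ recursively by
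\begin{equation}\label{recursion}
c_j=\frac1\pi\int_0^\pi\langle f_j(\theta,\cdot)\rangle d\theta,\qquad(L+\kappa\partial_\theta)u_j=c_j-f_j,\qquad f_{j+1}=f_1\,\partial_\theta u_j,
\end{equation}
where $u_j$ has mean zero in $(\theta,x)$. In particular $c_1=0$ and $u_1=(g-\Re(e^{2i\theta}g_\kappa))/2\kappa$.

Define the corrected angle $\hat\theta_t=\theta_t+\sum_{j=1}^Da(t)^ju_j(\theta_t,X_t)$. In It\^o's formula the terms $a^jf_j$ telescope, so that
\begin{equation}\label{corrected}
d\hat\theta_t=dm_t+O(a^{D+1}+|\dot a|)dt+dM_t,\qquad M_t(\kappa):=\sum_{j=1}^D\int_0^ta^j\,\nabla u_j(\theta_s,X_s)\cdot dB_s .
\end{equation}
All terms other than $M$ are defined pathwise, so $M$ has a version that is continuous in $(t,\kappa)$. We use that version.

Put $M^0_t=\int_0^ta\nabla g(X_s)\cdot dB_s$ and $w_\kappa=-\nabla g_\kappa/(2\kappa\sigma(\kappa))$. Then $\langle|w_\kappa|^2\rangle=2$, and
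\begin{equation}\label{Z}
Z_t(\kappa):=\frac1{\sigma(\kappa)}\Big(M_t(\kappa)-\frac{M_t^0}{2\kappa}\Big)=\int_0^t\Big\{a\Re\big(e^{2i\theta_s}w_\kappa(X_s)\big)+O(a^2)\Big\}\cdot dB_s .
\end{equation}
From (\ref{prufer}), (\ref{corrected}) and It\^o's formula for $a(t)g(X_t)$ we get
\begin{equation}\label{reduction}
\Delta_t=M_t+O(1),\qquad\int_0^tV\,ds=-M_t^0+O(1),\qquad Y_t=Z_t+O(1).
\end{equation}

\begin{lemma}\label{grid}
We have $|Y_t|\le Ct$ on $I$. If $I'\subset I$ is a grid of mesh at most $1/t$ containing both endpoints of $I$, then $\sup_I(\pm Y_t)\le\max_{I'}(\pm Y_t)+C$. This last inequality also holds for $Z_t$.
\end{lemma}

\begin{proof}
The function $N_t$ is non-decreasing in $\kappa$, and $0\le N_t\le Ct$. The function $m_t(\kappa)-\frac1{2\kappa}\int_0^tV$ and its $\kappa$-derivative are $O(t)$. Hence $|Y_t|\le Ct$, and $Y_t(\kappa')\ge Y_t(\kappa)-Ct(\kappa'-\kappa)$ for $\kappa\le\kappa'$. Compare each point with the next grid point on its right for the sign $+$, and on its left for the sign $-$. For $Z$ use (\ref{reduction}).
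\end{proof}

\subsection{Oscillating integrals}

Call an adapted process $\xi=O(1)$ \emph{oscillating} if $\xi\,dt=d\chi+O(a)dt+O(1)\cdot dB$ for a continuous semimartingale $\chi=O(1)$. Such processes form a linear space, which contains every process that is $O(a)$. If $G$ is adapted with $C^1$ paths, integration by parts gives
\begin{equation}\label{parts}
G\xi\,dt=d(G\chi)+O(|\dot G|+a|G|)dt+O(|G|)\cdot dB .
\end{equation}

Here is the basic example. Suppose that $\dot\Theta=\omega+O(a)$ with a real constant $\omega$, that $f$ lies in a fixed bounded subset of $C^\infty$, and that $|\langle f\rangle|\le C|\omega|$. By Fourier series, $(L+i\omega)\tilde f=f$ has a solution with $\tilde f,\nabla\tilde f=O(1)$. Thus $e^{i\Theta}f(X)$ is oscillating, with $\chi=e^{i\Theta}\tilde f(X)$. From now on $\xi$ denotes an oscillating process, which may change from line to line.

For the rest of this section fix $\kappa\le\kappa'$ in $I$. Write $\theta=\theta(\kappa)$, $\theta'=\theta(\kappa')$, $\sigma=\sigma(\kappa)$, and
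\[
\delta=\kappa'-\kappa,\qquad\psi=\theta'-\theta,\qquad\hat\psi=\hat\theta(\kappa')-\hat\theta(\kappa),\qquad\nu=|\sin\psi|+\delta .
\]

\begin{lemma}\label{brackets}
We have
\[
d[Z(\kappa),Z(\kappa')]=a^2(\cos2\psi+\xi)dt,\qquad d[Z(\kappa),M^0]=a^2\xi\,dt,\qquad d[M^0]=a^2(\sigma_0^2+\xi)dt .
\]
\end{lemma}

\begin{proof}
Use (\ref{Z}) and the identity
\[
\Re(e^{2i\theta}w_\kappa)\cdot\Re(e^{2i\theta'}w_{\kappa'})=\cos2\psi+\Re\big(e^{2i\psi}(\tfrac12\bar w_\kappa\cdot w_{\kappa'}-1)\big)+\tfrac12\Re\big(e^{2i(\theta+\theta')}w_\kappa\cdot w_{\kappa'}\big).
\]
Since $\langle\frac12\bar w_\kappa\cdot w_{\kappa'}-1\rangle=O(\delta)$, the last two terms are oscillating, with $\omega=2\delta$ and $\omega=2(\kappa+\kappa')$. The other two claims follow in the same way, with $\omega=2\kappa$ and $\omega=0$.
\end{proof}

Elements of $\mathcal T$ are smooth and $\pi$-periodic in $\theta$. So $f(\theta',x;\kappa')-f(\theta,x;\kappa)=O(\nu)$ for $f\in\mathcal T$, and likewise for $\nabla f$. Therefore
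\begin{equation}\label{psi}
\begin{gathered}
\dot\psi=\delta+O(a\nu),\qquad\hat\psi-\psi=O(a\nu),\\
d\hat\psi=\big(\delta+O(a^2\delta+a^{D+1}+|\dot a|)\big)dt+J\cdot dB,
\end{gathered}
\end{equation}
where $J\cdot dB=dM(\kappa')-dM(\kappa)$. Since $e^{2i\theta'}-e^{2i\theta}=2ie^{i(\theta+\theta')}\sin\psi$,
\[
J=-2\sigma a\sin\psi\,\Im(e^{i(\theta+\theta')}w_\kappa)+O(a\delta+a^2\nu)=O(a\nu).
\]
Moreover $|\Im(e^{i(\theta+\theta')}w_\kappa)|^2=\frac12|w_\kappa|^2-\frac12\Re(e^{2i(\theta+\theta')}w_\kappa\cdot w_\kappa)=1+\xi$. Hence
\begin{equation}\label{J}
|J|^2=4\sigma^2a^2\sin^2\psi\,(1+\xi)+O(a^2\delta\nu+a^3\nu^2).
\end{equation}

\begin{lemma}\label{separated}
Let $\delta>0$ and $\varepsilon(t)=a(t)+a(t)^2/\delta$. With $\Phi=a^2\sin(2\hat\psi)/2\delta$,
\[
a^2\cos2\psi\,dt=d\Phi+O(a^2\varepsilon+|\dot\varepsilon|)dt+O(a\varepsilon)\cdot dB .
\]
\end{lemma}

\begin{proof}
By (\ref{psi}) and $J=O(a)$,
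\[
d\Phi=a^2\cos2\hat\psi\,dt+O\big((a^4+a|\dot a|)/\delta\big)dt+O(a^3/\delta)\cdot dB .
\]
Replacing $\hat\psi$ by $\psi$ in the first term costs $O(a^3)dt$.
\end{proof}

\subsection{Averaging the relative phase}

By (\ref{psi}) and (\ref{J}), the effective generator of $\hat\psi$ is a multiple of $\lambda\partial_\varphi+\sin^2\varphi\,\partial_\varphi^2$, with $\lambda=\delta/(2\sigma^2a^2)$. We now solve its Poisson equation. Integration by parts in (\ref{rho}) gives $1-\rho(x)=x\int_0^\infty e^{-xv}(1+v^2)^{-1}dv$ for $x>0$. From this and (\ref{rho}), for $x>0$,
\begin{equation}\label{rhofacts}
1-\rho(x)\asymp\min(1,x),\qquad\lim_{x\downarrow0}\frac{1-\rho(x)}x=\frac\pi2,\qquad\rho(x)\le\frac2{x^2},\qquad|x\rho'(x)|\le1 .
\end{equation}
For $\lambda>0$ put
\[
K_\lambda(y)=\int_0^\infty\frac{e^{-\lambda u}du}{1+(y-u)^2},\qquad K_\lambda(\pm\infty)=0,\qquad\bar K_\lambda=\int_0^\infty\frac{2e^{-\lambda u}du}{4+u^2}=\frac{1-\rho(2\lambda)}{2\lambda},
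\]
and
\[
p(\lambda,\varphi)=\bar K_\lambda-K_\lambda(-\cot\varphi),\qquad\Psi(\lambda,\varphi)=\int_0^\varphi p(\lambda,u)du,\qquad Q=\sin^2\varphi\,\partial_\varphi p .
\]

\begin{lemma}\label{poisson}
The function $\Psi$ is bounded, $C^1$ in $\lambda$ and $C^2$ in $\varphi$, and $\int_0^\infty\sup_\varphi|\partial_\lambda\Psi|\,d\lambda<\infty$. Moreover
\begin{gather}
\lambda p+Q=\tfrac12\big(\cos2\varphi-\rho(2\lambda)\big),\label{poissoneq}\\
|p|+(\lambda+|\sin\varphi|)|\partial_\varphi p|+|\lambda\partial_\lambda Q|\le C,\qquad|Q|\le\sin^2\varphi+\pi\min(1,\lambda).\label{poissonbd}
\end{gather}
\end{lemma}

\begin{proof}
Let $y=-\cot\varphi$, so that $dy/d\varphi=1+y^2=\sin^{-2}\varphi$. We have
\[
K_\lambda'=(1+y^2)^{-1}-\lambda K_\lambda,\qquad0\le K_\lambda\le\min(\pi,1/\lambda),\qquad0\le-\partial_\lambda K_\lambda\le\lambda^{-2}.
\]
Thus $Q=-K_\lambda'=\lambda K_\lambda-\sin^2\varphi$. This proves (\ref{poissoneq}) and the bounds on $p$, $Q$ and $\partial_\lambda Q$.

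Next, $\partial_\varphi p=-(1+y^2)K_\lambda'(y)$. Differentiate $K_\lambda$ under the integral sign and use $1+y^2\le2(1+u^2)(1+(y-u)^2)$. Dominated convergence shows that $(1+y^2)K'_\lambda\to0$ as $y\to\pm\infty$, locally uniformly in $\lambda$. So $p$ is $C^1$ across $\pi\mathbf Z$. The same inequality gives $(1+y^2)|K_\lambda'|\le C/\lambda$ for $\lambda\ge1$. For $\lambda\le1$, splitting the integral defining $K_\lambda$ at $u=|y|/2$ gives
\[
|K_\lambda'|\le(1+y^2)^{-1}+\lambda K_\lambda\le5(1+y^2)^{-1}+\pi\lambda e^{-\lambda|y|/2}.
\]
In both cases $\lambda(1+y^2)|K_\lambda'|$ and $\sqrt{1+y^2}\,|K_\lambda'|$ are bounded. This completes (\ref{poissonbd}).

Finally, the convolution formula for Cauchy densities gives $\int K_\lambda(y)(1+y^2)^{-1}dy=\pi\bar K_\lambda$. Hence $\Psi$ is $\pi$-periodic in $\varphi$, and so it is bounded. Since $\partial_\lambda K_\lambda\le0$, we also get $|\partial_\lambda\Psi|\le-2\pi\partial_\lambda\bar K_\lambda$, whose integral over $(0,\infty)$ is $\pi^2$.
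\end{proof}

Set $q=a^2\sin^2\psi+\min(a^2,\delta)$. We write $\mathcal E_t$ for any process of the form
\[
O\Big(1+\int_0^taq\,ds\Big)+\int_0^tO(\sqrt q)\cdot dB .
\]
Measuring errors by $q$ rather than by $a^2$ is what allows windows down to the scale $1/n$.

\begin{proposition}\label{average}
Uniformly in $\kappa\le\kappa'$ in $I$ and in $t\geq0$,
\[
\int_0^ta^2\cos2\psi\,ds=R_t(\kappa,\kappa')+\mathcal E_t .
\]
\end{proposition}

\begin{proof}
The case $\delta=0$ is trivial. By (\ref{psi}) there is a constant $T_0$ such that $|\hat\psi-\psi|\le\nu/2$ for $t\ge T_0$. The interval $[0,T_0]$ contributes $O(1)$. We split $[T_0,\infty)$ into two intervals, one of which may be empty.

\smallskip\noindent
(1) \emph{The interval where $a\le\delta$.} Here $q\asymp a^2$, $\varepsilon\le2a$ and $|\dot\varepsilon|\le3|\dot a|$. The integrand of $R_t$ is $O(a^6/\delta^2)=O(a^4)$. So Lemma \ref{separated} gives the claim.

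\smallskip\noindent
(2) \emph{The interval where $a>\delta$.} Put $\lambda=\lambda_t=\delta/(2\sigma^2a(t)^2)$, which is non-decreasing in $t$, and $\ell=\min(1,\lambda)$. Then
\[
\delta\le C\ell,\qquad a^2(\nu^2+\ell)\asymp q,\qquad a^2\delta\le Caq .
\]
For $\varphi$ between $\psi$ and $\hat\psi$ we have $|\sin\varphi|+\delta\asymp\nu$. Differentiating (\ref{poissoneq}) gives $\partial_\varphi Q=-\lambda\partial_\varphi p-\sin2\varphi$. So for such $\varphi$, (\ref{poissonbd}) implies
\begin{equation}\label{weighted}
\nu|\partial_\varphi p|+|\partial_\varphi Q|\le C,\qquad|Q|+\nu^2|\partial_\varphi p|+\nu|\partial_\varphi Q|\le C(\nu^2+\ell).
\end{equation}
In (\ref{J}) we may replace $\sin^2\psi$ by $\sin^2\hat\psi$ without changing the error term. By (\ref{weighted}), $Q(\lambda,\hat\psi)-Q(\lambda,\psi)=O(a(\nu^2+\ell))$, and
\[
\tfrac12\partial_\varphi p(\lambda,\hat\psi)|J|^2=2\sigma^2a^2Q(\lambda,\hat\psi)+2\sigma^2G\xi+O(aq),\qquad G:=a^2Q(\lambda,\psi).
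\]
The process $G$ has $C^1$ paths and $|G|\le Cq$. By (\ref{psi}), (\ref{poissonbd}), (\ref{weighted}) and $\dot\lambda/\lambda=2|\dot a|/a$,
\[
|\dot G|\le C|\dot a|+Ca^2|\partial_\varphi Q|(\delta+a\nu)\le C(|\dot a|+aq).
\]
By (\ref{parts}), the integral of $G\xi$ is therefore of the form $\mathcal E_t$.

It\^o's formula and (\ref{poissoneq}) now give
\begin{align*}
d\Psi(\lambda,\hat\psi)={}&\sigma^2a^2\big(\cos2\hat\psi-\rho(2\lambda)\big)dt+2\sigma^2G\xi\,dt+\partial_\lambda\Psi\,d\lambda\\
&+O(aq+a^{D+1}+|\dot a|)dt+pJ\cdot dB .
\end{align*}
Both $\Psi$ and $\int\partial_\lambda\Psi\,d\lambda$ are $O(1)$ by Lemma \ref{poisson}, and $|pJ|^2\le Cq$. So the integral of $a^2(\cos2\hat\psi-\rho(2\lambda))$ is of the form $\mathcal E_t$.

It remains to make two replacements in this integrand. Replacing $\hat\psi$ by $\psi$ costs $O(a^3\nu^2)$. Replacing $2\lambda$ by $(\tau(\kappa')-\tau(\kappa))/a^2$ costs $O(a^2\delta)$, because the logarithms of these two numbers differ by $O(\delta)$ and $|x\rho'(x)|\le1$. Both errors are $O(aq)$.
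\end{proof}

\section{Proof of the central limit theorem}

We use the martingale central limit theorem in the following form. If the terminal covariation matrices of a sequence of continuous martingales, started at $0$, converge in probability to a constant matrix, then the terminal values converge in law to the centered Gaussian vector with that covariance.

Since $q\le2a^2$, Lemma \ref{brackets}, Proposition \ref{average} and (\ref{parts}) with $G=a^2$ give
\begin{equation}\label{cov}
[Z(\kappa),Z(\kappa')]_t=R_t(\kappa,\kappa')+O\Big(1+\int_0^ta^3ds\Big)+\int_0^tO(a)\cdot dB .
\end{equation}
Up to errors of the same form, $[Z(\kappa),M^0]_t$ equals $0$ and $[M^0]_t$ equals $\sigma_0^2A_t$. These errors are $o(A_t)$ in $L^1$, uniformly in the energies.

\begin{proof}[Proof of Theorem \ref{clt}]
(i) Apply the martingale central limit theorem to $Z(\kappa_n^i)/\sqrt{A_n}$ and $M^0/\sqrt{A_n}$, stopped at the times $nt_i$. Then use (\ref{reduction}) and $A_{nt}/A_n\to t^{1-2\alpha}$.

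(ii) Let $U=M(\kappa')-M(\kappa)$. By (\ref{reduction}) it suffices to prove that $v_n\to\infty$ and that $[U]_n/v_n\to1$ in probability. Passing to subsequences, we may assume that $\delta=\delta_n$ converges.

If the limit is positive, then $R_n=o(A_n)$ and $v_n\asymp A_n$. Since
\[
U=\sigma(\kappa')Z(\kappa')-\sigma(\kappa)Z(\kappa)+\Big(\frac1{2\kappa'}-\frac1{2\kappa}\Big)M^0,
\]
the estimates above give $[U]_n=v_n+o(A_n)$ in $L^1$.

Now let $\delta\to0$, and put $\mu_n=\int_0^n\min(a^2,\delta)ds$. By (\ref{rhofacts}), $\mu_n\asymp A_n-R_n$. Since $a(s)^2\ge c/s$ for $s\ge1$, we have $\mu_n\ge c\log(n\delta)\to\infty$. For every fixed $T$,
\[
\delta A_n=\int_0^n\max(a^2,\delta)\min(a^2,\delta)ds\le C_T+(a(T)^2+\delta)\mu_n .
\]
Hence $\delta A_n=o(\mu_n)$, and $v_n\sim2\sigma^2(A_n-R_n)\to\infty$.

Use (\ref{J}), then (\ref{parts}) with $G=a^2\sin^2\psi$, for which $\dot G=O(|\dot a|+a^2\delta+aq)$, and then Proposition \ref{average}. This gives
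\[
[U]_n=4\sigma^2\int_0^na^2\sin^2\psi\,ds+O(\delta A_n)+\mathcal E_n=2\sigma^2(A_n-R_n)+O(\delta A_n)+\mathcal E_n .
\]
Taking expectations in Proposition \ref{average} yields
\[
\E\int_0^nq\,ds\le C(1+\mu_n)+C\,\E\int_0^naq\,ds .
\]
Also $\int_0^naq\le C_T+a(T)\int_0^nq$ for every $T$. Choosing $T$ large gives $\E\int_0^nq=O(\mu_n)$, and letting $T\to\infty$ then gives $\E\int_0^naq=o(\mu_n)$. Thus $\E|\mathcal E_n|=o(\mu_n)+O(\sqrt{\mu_n})=o(v_n)$.
\end{proof}

\section{Proof for the critical case}

In this section $a(t)\asymp(1+t)^{-1/2}$ and, by Assumption A, $A_t=\log(1+t)+O(1)$. We treat the sign $+$. For the other sign, replace $Z$ by $-Z$ everywhere.

For a parameter $r\ge0$, define times $t_s$ by $A_{t_s}=r+s$, so that $1+t_s\asymp e^{r+s}$. Put
\[
z_s(\kappa)=Z_{t_s}(\kappa)-Z_{t_0}(\kappa),\qquad S=A_n-r,\qquad\beta=\sqrt2\Big(1-\frac{3\log S}{4S}\Big).
\]
We take $n$ so large, depending on $r$, that $\frac54\le\beta\le\sqrt2$. By convexity, $S^{s/S}\le1+s$ for $0\le s\le S$. Hence, in that range,
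\begin{equation}\label{beta}
e^{s-\beta^2s/2}\le(1+s)^{3/2},\qquad e^{\beta^2s/2-s}\le C\Big(\frac{1+S-s}S\Big)^{3/2}.
\end{equation}
By (\ref{reduction}) and Lemma \ref{grid}, $|Y_n-z_S|\le C_r$. Also $|\beta S-\sqrt2(\log n-\frac34\log\log n)|\le C_r$. Theorem \ref{critical} therefore follows from the two estimates
\begin{align}
&\lim_{y\to\infty}\limsup_{n\to\infty}\P\big(\sup_Iz_S>\beta S+y\big)=0&&\text{for }r=0,\label{upper}\\
&\liminf_{n\to\infty}\P\big(\sup_Iz_S\ge\beta S-1\big)\ge1-Ce^{-r/2}&&\text{for large }r.\label{lower}
\end{align}

\subsection{Upper bound}

\begin{lemma}\label{clock}
Almost surely, $\sup_{\kappa\in I}\sup_{t\ge0}\big|[Z(\kappa)]_t-A_t\big|<\infty$.
\end{lemma}

\begin{proof}
Let $E_t(\kappa)=[Z(\kappa)]_t-A_t$, and let $T$ be large. By Lemma \ref{brackets} and (\ref{parts}), for $t\in[T,2T]$ the increment $E_t-E_T$ is $O(T^{-1/2})$ plus a martingale with quadratic variation $O(1/T)$. The exponential martingale inequality gives, for each $\kappa$,
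\[
\P\Big(\sup_{T\le t\le2T}|E_t-E_T|>T^{-1/8}\Big)\le2e^{-cT^{3/4}}.
\]
By (\ref{prufer}) and Gronwall's inequality, $|\partial_\kappa\theta_t|\le e^{C\sqrt T}$ for $t\le2T$. The derivative $\dot E_t$ is a smooth function of $(\theta_t,X_t,\kappa,a(t))$, periodic in $\theta_t$. So $E_t$ is $e^{C\sqrt T}$-Lipschitz in $\kappa$.

Take a union bound over a grid of mesh $T^{-1}e^{-C\sqrt T}$. Outside an event of probability at most $e^{C'\sqrt T-cT^{3/4}}$, we get $|E_t-E_T|\le2T^{-1/8}$ for all $\kappa\in I$ and $t\in[T,2T]$. Apply the Borel--Cantelli lemma along $T=2^k$, and sum over $k$.
\end{proof}

\begin{lemma}\label{ballot}
Let $W$ be a standard Brownian motion. For $h\ge1$ and $l\ge0$,
\[
\P\Big(W_u\le h+3\log\big(1+u\wedge(l-u)\big)\text{ for all }u\le l,\ \ W_l\ge-h\Big)\le Ch^4(1+l)^{-3/2}.
\]
\end{lemma}

\begin{proof}
We may assume $l\ge2$. By the reflection principle, the part of the event on which $\max_{[0,l]}W\le h+3$ has probability at most $Ch^3l^{-3/2}$. On the remaining part, the maximum $b$ is attained at a time $u\in[1,l-1]$, and $b\le h_u:=h+3\log(1+u\wedge(l-u))$. The joint density of $u$, $b$ and $w=W_l$ is
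\[
\frac{b(b-w)}{\pi u^{3/2}(l-u)^{3/2}}\exp\Big(-\frac{b^2}{2u}-\frac{(b-w)^2}{2(l-u)}\Big),\qquad b\ge\max(w,0),
\]
see \cite[Proposition 2.8.15]{KaS}. Drop the exponential and integrate over $0\le b\le h_u$ and $-h\le w\le b$. The result is at most $C\int_1^{l-1}h_u^4\,(u(l-u))^{-3/2}du\le Ch^4l^{-3/2}$.
\end{proof}

\begin{proof}[Proof of (\ref{upper})]
It suffices to work on the event that the supremum in Lemma \ref{clock} is at most a fixed integer $\Lambda$. In this proof constants may depend on $\Lambda$. For $y\ge1$ and $s\geq0$ put
\[
f(s)=3\log\big(1+(s\wedge(S-s))_+\big),\qquad\Gamma(s)=\beta s+y+f(s).
\]
The function $\Gamma$ is $5$-Lipschitz. For each integer $k\ge0$ fix a grid $I_k$ as in Lemma \ref{grid}, of mesh at most $1/t_{k+1}$ and with at most $Ce^k$ points.

Suppose that $\sup_Iz_S>\Gamma(S)$. Let $s_*\le S$ be the first time at which $\sup_Iz_s=\Gamma(s)$, and put $k=\lfloor s_*\rfloor$ and $l=(k-\Lambda)_+$. By Lemma \ref{grid}, some $\kappa\in I_k$ satisfies $z_{s_*}(\kappa)\ge\Gamma(s_*)-C$. It also satisfies $z_s(\kappa)\le\Gamma(s)$ for $s\le s_*$.

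For each grid point, the Dambis--Dubins--Schwarz theorem gives $Z_t(\kappa)=W_{[Z(\kappa)]_t}$ with a Brownian motion $W=W^\kappa$. Since $|[Z(\kappa)]_{t_s}-s|\le\Lambda$, the Brownian motion of the point found above satisfies
\[
W_u\le\Gamma(u)+C\quad(u\le l),\qquad\max_{l\le u\le l+2\Lambda+1}W_u\ge\Gamma(l)-C .
\]
Let $P_l$ be the probability that a standard Brownian motion has these two properties.

Given the path up to time $l$, the second property has probability at most $Ce^{-3x}$, where $x=\Gamma(l)-W_l$. The first property forces $x\ge-C$. Put $\tilde W_u=W_u-\beta u$, so that $x=y+f(l)-\tilde W_l$. By the Cameron--Martin formula and $3-\beta\ge1$,
\[
P_l\le Ce^{-\beta^2l/2-\beta(y+f(l))}\,\tilde\E\big[e^{-x};\ \tilde W_u\le y+f(u)+C\text{ for }u\le l\big],
\]
where $\tilde W$ is a standard Brownian motion under $\tilde\E$.

For $u\le l$ we have $f(u)\le f(l)+3\log(1+u\wedge(l-u))$. Decompose according to the least integer $j\ge0$ with $x\le j$, and apply Lemma \ref{ballot} with $h=y+f(l)+C+j$. The expectation is then at most $C(y+f(l))^4(1+l)^{-3/2}$. Summing over $k$ and $\kappa\in I_k$, and using (\ref{beta}), we bound the probability in question by
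\[
C\sum_{0\le l\le S}e^lP_l\le C\sum_{0\le l\le S}(y+f(l))^4e^{-y-f(l)}\le Cy^4e^{-y}.\qedhere
\]
\end{proof}

\subsection{Lower bound}

Let $\phi_0(t,x)$ and $\phi_1(t,x)$ be the bounded solutions of $\partial_t\phi=\frac12\partial_x^2\phi$ on $\mathbf R$ with the following odd initial data. The function $\phi_0(0,\cdot)\not\equiv0$ is smooth, supported in $[-2,2]$, and nonnegative on $[0,2]$. The other is $\phi_1(0,x)=\tanh x/\cosh x$.

On $x>0$, odd solutions evolve by the positive kernel $(2\pi t)^{-1/2}e^{-(x-y)^2/2t}(1-e^{-2xy/t})$. Therefore
\begin{equation}\label{heat}
0<\phi_1(t,x+1)\le C(1+x)(1+t)^{-3/2}\quad(x,t\ge0),\qquad\phi_0(t,1)\ge ct^{-3/2}\quad(t\ge1).
\end{equation}

\begin{lemma}\label{derivatives}
For $x,t\ge0$ and $0\le j\le4$,
\[
|\partial_x^j\phi_0(t,x)|+|\partial_x^j\phi_1(t,x+1)|\le C\phi_1(t,x+1).
\]
\end{lemma}

\begin{proof}
Let $i=0,1$ and $j=0,2,4$. The function $\partial_x^j\phi_i(0,\cdot)$ is odd, and its modulus is at most $C\phi_1(0,\cdot)$ on $[0,\infty)$. By positivity of the kernel, $|\partial_x^j\phi_i|\le C\phi_1$ on $[0,\infty)$ at all times.

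In particular $w=\partial_x\phi_1/\phi_1$ satisfies $\partial_xw\le C-w^2$ on $(0,\infty)$. If $|w|$ exceeded a large constant at some point of $[1,\infty)$, then $w$ would blow up within distance $\frac12$ of that point. So $|\partial_x\phi_1|\le C\phi_1$ on $[1,\infty)$. Gronwall's inequality, started at $x+1$, now gives $\phi_1\le C\phi_1(t,x+1)$ on $[x,x+1]$. This bounds the even derivatives on $[x,x+1]$. The odd ones follow by interpolation on that interval.
\end{proof}

Write $x=\beta s+1-z$. On the region $x\ge0$ define
\[
h(s,z)=e^{\beta z-\beta^2s/2}\phi_0(S-s,x),\qquad\bar h^b(s,z)=e^{\beta z-\beta^2s/2}\phi_1(b-s,x+1),
\]
for $0\le s\le S$ and $0\le s\le b\le S$ respectively. Both functions are annihilated by $\partial_s+\frac12\partial_z^2$, and $h$ vanishes at $x=0$. By Lemma \ref{derivatives},
\begin{equation}\label{dominate}
|\partial_z^jh|\le C\bar h^S,\qquad|\partial_z^j\bar h^b|\le C\bar h^b\qquad(0\le j\le4).
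\end{equation}
Let $\zeta(\kappa)=\inf\{s:z_s(\kappa)=\beta s+1\}$. For $s<\zeta(\kappa)$ set $h_s(\kappa)=h(s,z_s(\kappa))$ and $\bar h^b_s(\kappa)=\bar h^b(s,z_s(\kappa))$. For $s\ge\zeta(\kappa)$ set both equal to $0$.

\begin{lemma}\label{almost}
There are $\eta_0,C>0$, independent of $r$ and $n$, with the following property. Let $0\le s\le b\le S$ and $d\in\{1,2\}$, and let $\kappa_1,\dots,\kappa_d\in I$ be distinct. Put
\[
\eta=e^{-(r+s)/2}\quad(d=1),\qquad\eta=e^{-(r+s)/2}+\frac{e^{-(r+s)}}{|\kappa_1-\kappa_2|}\quad(d=2).
\]
If $\eta\le\eta_0$, then
\begin{gather}
\E\Big[\prod_i\bar h^b_b(\kappa_i)\Big|\mathcal F_{t_s}\Big]\le C\prod_i\bar h^b_s(\kappa_i),\label{super}\\
\Big|\E\Big[\prod_ih_S(\kappa_i)\Big|\mathcal F_{t_s}\Big]-\prod_ih_s(\kappa_i)\Big|\le C\eta\prod_i\bar h^S_s(\kappa_i).\label{mart}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta=\min_i\zeta(\kappa_i)$. On $\{\zeta\le s\}$ all terms vanish, so assume $\zeta>s$. We work in the original time $t\in[t_s,t_{b\wedge\zeta}]$.

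Let $\varepsilon=a$ if $d=1$, and $\varepsilon=a+a^2/|\kappa_1-\kappa_2|$ if $d=2$. Put $k=a^2\varepsilon+|\dot\varepsilon|$. Since $a\asymp(1+t)^{-1/2}$, we have $\varepsilon\le C\eta$ on $[t_s,\infty)$ and $\int_{t_s}^\infty k\,dt\le C\eta$. Set $E^{ij}=[Z(\kappa_i),Z(\kappa_j)]-\mathbf 1_{i=j}A$. Lemmas \ref{brackets} and \ref{separated} and (\ref{parts}) give
\[
dE^{ij}=d\Phi^{ij}+O(k)dt+O(a\varepsilon)\cdot dB,\qquad\Phi^{ij}=O(\varepsilon).
\]
As $E^{ij}$ has finite variation, the martingale part of $d\Phi^{ij}$ is $O(a\varepsilon)\cdot dB$.

Let $\bar U$ be the product of $d$ copies of $\bar h^b$, one for each space variable. Let $U$ be either $\bar U$ or, when $b=S$, the product of $d$ copies of $h$. We evaluate these functions and their derivatives along $(z(\kappa_i))_{i\le d}$ at time $A_t-r$. Since $U$ solves the backward heat equation,
\[
dU=\sum_i\partial_iU\,dZ(\kappa_i)+\frac12\sum_{i,j}\partial_{ij}U\,dE^{ij}.
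\]
By (\ref{dominate}), $\partial_{ij}U=O(\bar U)$ and $d(\partial_{ij}U)=O(a^2\bar U)dt+O(a\bar U)\cdot dB$. So the process $\tilde U=U-\frac12\sum_{i,j}\Phi^{ij}\partial_{ij}U$ satisfies
\begin{equation}\label{tilde}
\tilde U-U=O(\eta\bar U),\qquad d\tilde U=O(k\bar U)dt+d(\text{martingale}).
\end{equation}
The martingale is a true one, because its integrand is bounded before the stopping time, for fixed $n$.

First take $U=\bar U$. If $\eta_0$ is small, then $\frac12\bar U\le\tilde U\le2\bar U$. Hence $\tilde U\exp(-C\int_{t_s}^tk)$, stopped at $t_{b\wedge\zeta}$, is a supermartingale. So at every time the conditional expectation of the stopped process $\bar U$ is at most $C\prod_i\bar h^b_s(\kappa_i)$. This implies (\ref{super}).

Next take for $U$ the product of copies of $h$, and insert the bound just obtained into (\ref{tilde}). Since $U$ vanishes at time $t_\zeta$ when $\zeta\le S$, we get (\ref{mart}).
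\end{proof}

\begin{proof}[Proof of (\ref{lower})]
Let $\mathcal W=\int_Ih_S(\kappa)d\kappa\ge0$. If $\mathcal W>0$, then $\sup_Iz_S\ge\beta S-1$, by the support property of $\phi_0(0,\cdot)$. Put $h_0=h(0,0)$. By (\ref{heat}), $\bar h^S(0,0)\le CS^{-3/2}\le Ch_0$. Take $r$ so large that $e^{-r/2}\le\eta_0/2$. Then (\ref{mart}) gives
\[
\E\mathcal W=|I|h_0\big(1+O(e^{-r/2})\big).
\]

For the second moment, let $\delta=|\kappa-\kappa'|$ and $\delta_0=2e^{-r}/\eta_0$. If $\delta\ge\delta_0$, then (\ref{mart}) with $s=0$ gives
\[
\E\,h_S(\kappa)h_S(\kappa')\le h_0^2\big(1+Ce^{-r/2}+Ce^{-r}/\delta\big).
\]
These pairs contribute at most $|I|^2h_0^2(1+Ce^{-r/2})$ to $\E\mathcal W^2$.

If $\delta<\delta_0$, put $b=\min(S,\log(\delta_0/\delta))$. Apply (\ref{mart}) from time $b$ when $b<S$, and use $h\le C\bar h^S$. This gives
\[
\E\,h_S(\kappa)h_S(\kappa')\le C\,\E\,\bar h^S_b(\kappa)\bar h_b^S(\kappa')\le C\sup_{\kappa\in I}\E\,\bar h_b^S(\kappa)^2 .
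\]
At time $b$ we have $e^{\beta z-\beta^2b/2}\asymp e^{\beta^2b/2-\beta x}$, and $\phi_1(0,x+1)\asymp e^{-x}$. Since $\beta\ge\frac54$, (\ref{heat}) yields
\[
\bar h^S(b,z)^2\le\frac{Ce^{\beta^2b}(1+x)^2e^{-2\beta x}}{(1+S-b)^3}\le\frac{Ce^{\beta^2b/2}}{(1+S-b)^3}\,\bar h^b(b,z).
\]
By (\ref{super}) and (\ref{heat}), $\E\,\bar h^b_b(\kappa)\le C(1+b)^{-3/2}$. Substituting $\delta=\delta_0e^{-b}$, we see that the pairs with $\delta<\delta_0$ contribute at most
\[
Ce^{-r}\bigg(\int_0^S\frac{e^{\beta^2b/2-b}\,db}{(1+b)^{3/2}(1+S-b)^3}+\frac{e^{\beta^2S/2-S}}{S^{3/2}}\bigg)\le Ce^{-r}S^{-3}\le Ce^{-r}h_0^2 .
\]
Here we used (\ref{beta}) and $\int_0^S((1+b)(1+S-b))^{-3/2}db\le CS^{-3/2}$. Consequently
\[
\P(\mathcal W>0)\ge\frac{(\E\mathcal W)^2}{\E\mathcal W^2}\ge1-Ce^{-r/2}.
\]
This proves (\ref{lower}), and with it Theorem \ref{critical}.
\end{proof}

\section{Proof for the subcritical case}

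Again we treat the sign $+$; the other sign is identical. The function $\rho$ is a mixture of the positive definite functions $e^{-|x|v}$. Hence $\rho_\alpha$ in (\ref{rhoalpha}) is the covariance of a centered stationary Gaussian process $\mathcal G$. By (\ref{rhofacts}) and dominated convergence,
\begin{equation}\label{cusp}
\rho_\alpha(x)=1-\frac\pi2(1-2\alpha)|x|+o(x)\qquad(x\to0),
\end{equation}
so we may take $\mathcal G$ continuous. Splitting (\ref{rhoalpha}) at $s=|x|^{-1/(4\alpha)}$ shows that $\rho_\alpha(x)=O(|x|^{-c})$ as $|x|\to\infty$.

We use the following case of Pickands' theorem (\cite{P}, \cite[Theorem 12.3.5]{LLR}). Let a continuous centered stationary Gaussian process have covariance $1-C_0|x|+o(x)$ at $0$, with $C_0>0$, and $o(1/\log x)$ at infinity. Let $M^*$ be its maximum over an interval of length $T$, and put $T'=C_0T/\sqrt\pi$. Then, as $T\to\infty$,
\[
\P\Big(\sqrt{2\log T'}\,M^*-2\log T'-\tfrac12\log\log T'\le x\Big)\to e^{-e^{-x}}.
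\]
For $\mathcal G$ on the interval $n^{2\alpha}\tau(I)$ we have $T'=T_n$.

\begin{proof}[Proof of Theorem \ref{subcritical}]
Write $\Pi_n(y)=\sqrt{2\log T_n}\,y-2\log T_n-\frac12\log\log T_n$.

\smallskip\noindent
(1) \emph{Discretization.} Let $(\kappa_i)$ be a grid as in Lemma \ref{grid}, of mesh at most $1/n$ and with $O(n)$ points. Put $x_i=n^{2\alpha}\tau(\kappa_i)$. These points have spacing $O(n^{2\alpha-1})$. By (\ref{cusp}) and Dudley's entropy bound, $\max_i\mathcal G(x_i)$ differs from the maximum of $\mathcal G$ over $n^{2\alpha}\tau(I)$ by $O(n^{\alpha-1/2}\sqrt{\log n})$ in $L^1$. So $\Pi_n(\max_i\mathcal G(x_i))$ converges to the Gumbel law.

Let $\bar A_n=n^{1-2\alpha}/(1-2\alpha)$. Assumption A gives $A_n/\bar A_n=1+O(n^{-c})$. For $u\in[0,1]$ put
\[
t(u)=nu^{1/(1-2\alpha)},\qquad z_u^i=Z_{t(u)}(\kappa_i)/\sqrt{\bar A_n}.
\]
By (\ref{reduction}) and Lemma \ref{grid}, it suffices to show that
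\begin{equation}\label{goal}
\E\,\phi\big(\Pi_n(\max_iz_1^i)\big)-\E\,\phi\big(\Pi_n(\max_i\mathcal G(x_i))\big)\to0\qquad\text{for every }\phi\in C_b^3(\mathbf R).
\end{equation}

\smallskip\noindent
(2) \emph{Covariations.} Since $a(t)\le Ct^{-\alpha}$, we have $d[z^i]_u\le C\,du$. Define
\[
\Sigma_u^{ij}=(1-2\alpha)\int_0^{t(u)/n}s^{-2\alpha}\rho\big((x_i-x_j)s^{2\alpha}\big)ds .
\]
This matrix has positive semidefinite increments, $\Sigma^{ii}_u=u$, and $\Sigma_1^{ij}=\rho_\alpha(x_i-x_j)$.

By (\ref{rhofacts}), the map $b\mapsto b\rho(x/b)$ is $2$-Lipschitz for every $x$. Hence
\[
\big|R_{t(u)}(\kappa_i,\kappa_j)/\bar A_n-\Sigma_u^{ij}\big|\le\frac2{\bar A_n}\int_0^n|a(s)^2-s^{-2\alpha}|ds=O(n^{-c}).
\]
The martingales in (\ref{cov}) have quadratic variation $O(A_n)$ up to time $n$, so they are sub-Gaussian. The maximum modulus of $O(n^2)$ of them has expectation $O(\sqrt{A_n\log n})$. Therefore
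\begin{equation}\label{close}
\sup_{u\le1}\E\max_{i,j}\big|[z^i,z^j]_u-\Sigma_u^{ij}\big|=O(n^{-c}).
\end{equation}

\smallskip\noindent
(3) \emph{Replacement.} Let $\gamma=(\log n)^2$ and
\[
\mathcal M(z)=\gamma^{-1}\log\sum_ie^{\gamma z^i},\qquad f(z)=\phi\big(\Pi_n(\mathcal M(z))\big).
\]
We have $0\le\mathcal M(z)-\max_iz^i\le C/\log n$, so in (\ref{goal}) we may replace both maxima by $\mathcal M$. The sums of the absolute values of the partial derivatives of $\mathcal M$ of orders $1,2,3$ are at most $1$, $2\gamma$, $6\gamma^2$. The corresponding sums for $f$ are thus $O(\gamma^3)$, with a constant depending on $\phi$.

Let $\ell=\lceil(\log n)^{16}\rceil$ and $y_k=z_{k/\ell}-z_{(k-1)/\ell}$ for $1\le k\le\ell$. Let $\tilde y_k$ be centered Gaussian vectors with covariances $\Sigma_{k/\ell}-\Sigma_{(k-1)/\ell}$, independent of each other and of $X$. Then $\sum_k\tilde y_k$ has the law of $(\mathcal G(x_i))_i$. All coordinates of $y_k$ and $\tilde y_k$ are sub-Gaussian with variance parameter $C/\ell$, so
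\[
\E\|y_k\|_\infty^3+\E\|\tilde y_k\|_\infty^3\le C(\ell^{-1}\log n)^{3/2}.
\]

Put $e_k=\sum_{j<k}y_j+\sum_{j>k}\tilde y_j$, and expand $f(e_k+y_k)-f(e_k+\tilde y_k)$ to second order around $e_k$. Condition on $\mathcal F_{t((k-1)/\ell)}$ and $(\tilde y_j)_{j>k}$. The first order terms have mean zero. The product $y_k^iy_k^j$ has the same conditional mean as the increment of $[z^i,z^j]$. So by (\ref{close}) the second order terms contribute $O(\gamma^3n^{-c})$. Summing over $k$,
\[
\Big|\E f(z_1)-\E f\Big(\sum_k\tilde y_k\Big)\Big|\le C\gamma^3\big(\ell n^{-c}+\ell^{-1/2}(\log n)^{3/2}\big)\to0 .
\]
This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{uniform}]
By Theorems \ref{critical} and \ref{subcritical}, $\sup_{I'}(\pm Y_n)/\sqrt{A_n\log n}\to2\sqrt\alpha$ in probability, for every compact interval $I'\subset I$ of positive length. Apply this to $I$, and to small intervals containing a maximum point of $\sigma$. We obtain
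\[
\sup_I(\pm\sigma Y_n)\big/\sqrt{A_n\log n}\to2\sqrt\alpha\,\max_I\sigma .
\]
By (\ref{reduction}), $\E|\int_0^nV|=O(\sqrt{A_n})$. So the same limit holds with $\Delta_n$ in place of $\sigma Y_n$. Adding the limits for the two signs gives the result.
\end{proof}

\end{document}
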